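# Nearest symmetrizable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is symmetrizable if a constant similarity transformation of its inputs and outputs makes it symmetric. Taghavian and Sjölund proposed approximating other systems by the nearest symmetrizable ones. We show that, unless P = NP, no efficient method can guarantee a fixed improvement on the zero approximant. For every fixed $\epsilon\in(0,1)$, with the number of inputs allowed to grow, it is NP-hard to distinguish stable systems $G$ at $H_\infty$ distance zero from the symmetrizable systems from those at distance at least $(1-\epsilon)\|G\|_\infty$. We also characterize the systems at distance zero. For $m\ge2$ inputs, the worst-case relative distance is exactly $\sqrt{m/(2m+2)}$ in $H_2$, and its supremum is $1$ in $H_\infty$.

## I. Introduction

An $m\times m$ transfer function $G$ is symmetric if $\Sigma_eG^\top(s)=G(s)\Sigma_e$ for a diagonal matrix $\Sigma_e$ with diagonal entries $\pm1$. Taghavian and Sjölund [1] call $G$ *symmetrizable* if $K^{-1}G(s)K$ is symmetric for a constant real gain $K$. They characterize these systems and extend to them an optimal control result for symmetric systems. Since symmetrizability is exceptional, they end by proposing approximation by the nearest symmetrizable system. For a stable $G$, this leads to the distance

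$$d_\infty(G)=\inf\{\|G-H\|_\infty : H\text{ stable and symmetrizable}\},\tag{1}$$

and, for strictly proper systems, to its $H_2$ counterpart $d_2(G)$. The order of $H$ is unrestricted. The choice $H=0$ gives $d_\infty(G)\le\|G\|_\infty$.

Exact symmetrizability is tractable. Ivanyos and Qiao [2] decide in polynomial time whether common invertible left and right factors make a tuple of matrices symmetric. This applies to the identity together with the Markov parameters of $G$. Closures can be harder: Bläser *et al.* [3] proved that orbit closure containment for 3-tensors is NP-hard. Their result concerns exact membership in other sets, and we know of no earlier hardness result for (1).

In this paper, we prove that for every fixed $\epsilon\in(0,1)$ it is NP-hard to distinguish

$$d_\infty(G)=0\qquad\text{from}\qquad d_\infty(G)\ge(1-\epsilon)\|G\|_\infty ,\tag{2}$$

where $m$ is part of the input. Up to $\epsilon$, these are the two ends of the possible range. In the first case of our construction, any prescribed accuracy is reached without increasing the order, using a gain whose condition number is bounded independently of the system size. The second case excludes approximants of every order and conditioning.

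Section II collects the tools. Section III describes the systems at distance zero, and Section IV finds the worst-case distances. Section V encodes ordering constraints in symmetrizers, which yields (2) in Section VI. Examples and conclusions follow in Sections VII and VIII.

## II. Notation and preliminaries

Systems are real, rational and proper, and their order is the McMillan degree. We write $i=\sqrt{-1}$, denote the conjugate transpose by $M^*$, and take real and imaginary parts entrywise. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are spectral for matrices. A *contraction* is a matrix of norm at most one. A complex vector $x$ is *isotropic* if $x^\top x=0$, that is, if $x\perp\bar x$.

Throughout, $Q$ is real, symmetric and non-singular. We call it a *symmetrizer* of $H$ if $H(s)Q=QH^\top(s)$. Substituting $Q=K\Sigma_eK^\top$, as in [1], shows that $H$ is symmetrizable exactly when it has a symmetrizer. The eigendecomposition of $Q$ gives a gain with $\operatorname{cond}(K)=\operatorname{cond}(Q)^{1/2}$. The space

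$$\mathcal V(Q)=\{Y\in\mathbb R^{m\times m}:YQ=QY^\top\}$$

has dimension $m(m+1)/2$ and contains $I$.

**Proposition 1 (Bárány [4]).** *If each of the finite sets $S_1,\dots,S_{r+1}\subset\mathbb R^r$ contains $0$ in its convex hull, then so does some selection of one point from each set.*

The next lemma is a variant of the index theorems for quadratic maps of Agrachev and Arutyunov [5], [6]. Its proof adds non-interacting vectors, an idea also used in the lossless S-procedure [7].

**Lemma 1.** *Let $\mathcal U$ be a finite-dimensional real Euclidean space, let the components of $\Phi:\mathcal U\to\mathbb R^r$ be quadratic forms, and let $\mathcal C\subset\mathbb R^r$ be a closed convex cone. Suppose $\Phi(u)\notin\mathcal C$ for all $u\ne0$. Then there is a linear functional $\lambda$, non-positive on $\mathcal C$, such that $\lambda\circ\Phi$ is positive definite on a subspace of codimension at most $(r+1)^3$.*

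*Proof.* Suppose not, and let $\mathcal U'$ be any subspace of codimension at most $(r+1)^3$. The convex hull of $\{\Phi(u):u\in\mathcal U',\|u\|=1\}$ meets $\mathcal C$, since otherwise strict separation would give $\lambda$. By Carathéodory's theorem, there are $c\in\mathcal C$ and a set $S\subset\mathcal U'$ of at most $r+1$ unit vectors with $0\in\operatorname{conv}(\Phi(S)-c)$.

Choose such pairs $(S_k,c_k)$ successively for $k=1,\dots,r+1$. At each step, let $\mathcal U'$ consist of the vectors orthogonal to all earlier ones, with respect to both the inner product and the $r$ bilinear forms of $\Phi$. This imposes at most $r(r+1)^2$ linear conditions.

Proposition 1 gives $u_k\in S_k$ and convex weights $\theta_k$ with $\sum\theta_k\Phi(u_k)=\sum\theta_kc_k$. All cross terms vanish, so the unit vector $u=\sum\sqrt{\theta_k}\,u_k$ satisfies $\Phi(u)=\sum\theta_kc_k\in\mathcal C$. This is a contradiction. ∎

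## III. Limits of symmetrizable systems

The infimum in (1) can be zero without being attained.

**Theorem 1.** *A stable system $G$ has $d_\infty(G)=0$ if and only if, for some orthogonal $O$, the system $O^\top GO$ is block upper triangular with symmetrizable diagonal blocks. For strictly proper $G$, this is also equivalent to $d_2(G)=0$.*

*Proof.* For sufficiency we may take $O=I$. Let the $L$ diagonal blocks have symmetrizers $Q_1,\dots,Q_L$. For $\delta>0$, define

$$(H_\delta)_{jk}=\begin{cases}G_{jk},&j\le k,\\ \delta^{j-k}Q_jG_{kj}^\top Q_k^{-1},&j>k.\end{cases}\tag{3}$$

Then $H_\delta$ has the symmetrizer $\bigoplus_j\delta^jQ_j$, and $H_\delta\to G$ in the relevant norm as $\delta\to0$.

Conversely, let $H_\nu\to G$ in either norm, and hence pointwise in the open right half-plane. Write a symmetrizer of $H_\nu$ as $O_\nu\operatorname{diag}(q^\nu)O_\nu^\top$, with $O_\nu$ orthogonal and $|q_1^\nu|\ge\dots\ge|q_m^\nu|$. Along a subsequence, $O_\nu\to O$ and $q_j^\nu/q_k^\nu\to r_{jk}$ for all $j\ge k$. The entries of $\hat G=O^\top GO$ then satisfy $\hat G_{jk}=r_{jk}\hat G_{kj}$ for $j>k$.

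End a block at each $k$ with $r_{k+1,k}=0$. Since $r_{jk}=0$ across blocks, $\hat G$ is block upper triangular. The block starting at index $k_0$ has the non-singular symmetrizer $\operatorname{diag}_j(r_{jk_0})$. ∎

**Remark 1.** Suppose the $Q_j$ in (3) are orthogonal and $\delta\le1/2$. The $r$th block subdiagonal of $H_\delta-G$ has norm at most $\delta^r\|G\|_\infty$. Hence $H_\delta$ and a suitable symmetrizing gain $K$ satisfy

$$\|G-H_\delta\|_\infty\le2\delta\|G\|_\infty,\qquad \operatorname{cond}(K)\le\delta^{-(L-1)/2}.\tag{4}$$

## IV. Worst-case distances

We first place a list of matrices in a single frequency response.

**Lemma 2.** *Let $X_1,\dots,X_N\in\mathbb R^{m\times m}$ be contractions, let $0<\eta\le1$, and put $\rho=\eta/(2N)$. The stable system*

$$G(s)=\sum_{k=1}^N\phi_k(s)X_k,\qquad \phi_k(s)=\frac{\rho s}{s^2+\rho s+k^2},\tag{5}$$

*satisfies $\|G\|_\infty\le1+\eta$, $\|G(ik)-X_k\|\le\eta$ for all $k$, and*

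$$d_\infty(G)\ge\inf_Q\max_k\operatorname{dist}(X_k,\mathcal V(Q))-\eta .$$

*Proof.* We have $\phi_k(ik)=1$ and $|\phi_k(i\omega)|\le\min\{1,\rho/|k-\omega|\}$ for $\omega\ge0$. At most one $k$ has $|k-\omega|<1/2$, which gives the first two bounds. If $H$ has symmetrizer $Q$, then $\operatorname{Re}H(ik)\in\mathcal V(Q)$. The last bound follows because taking real parts does not increase the norm. ∎

**Theorem 2.** *Let $m\ge2$. Over non-zero stable strictly proper $m\times m$ systems,*

$$\sup_G\frac{d_\infty(G)}{\|G\|_\infty}=1,\qquad \max_G\frac{d_2(G)}{\|G\|_2}=\sqrt{\frac m{2m+2}} .$$

*Proof.* Each $\mathcal V(Q)$ is a proper subspace, so some contraction is at distance one from it. Applying Lemma 2 to a finite $\eta$-net of the contractions gives a ratio of at least $(1-2\eta)/(1+\eta)$. This proves the first equality.

Let $\Pi_Q$ be the Frobenius-orthogonal projection onto $\mathcal V(Q)^\perp$. Projecting the impulse response shows that $d_2(G)=\inf_Q\|\Pi_QG\|_2$. The skew-symmetric and the traceless symmetric matrices have dimensions

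$$N_a=m(m-1)/2,\qquad N_s=(m-1)(m+2)/2,$$

and $N_a/(N_a+N_s)=m/(2m+2)$.

For the lower bound, take $G=\sum\psi_kE_k$, where the $E_k$ form an orthonormal basis of the traceless matrices and the scalar systems $\psi_k$ are orthonormal in $H_2$. The range of $\Pi_Q$ has dimension $N_a$ and is orthogonal to $I$. Therefore $\|\Pi_QG\|_2^2=N_a$ for every $Q$, whereas $\|G\|_2^2=N_a+N_s$.

For the upper bound, let $e_a$ and $e_s$ be the squared $H_2$ norms of the skew-symmetric and traceless symmetric parts of any $G$. The choice $Q=I$ gives $d_2(G)^2\le e_a$.

Now let $Q=O(I_{m_1}\oplus-I_{m_2})O^\top$, where $m_1=\lfloor m/2\rfloor$, $m_2=\lceil m/2\rceil$, and $O$ is a uniformly random orthogonal matrix. The projection $\Pi_Q$ preserves the skew-symmetric and the traceless symmetric matrices, with ranks $N_a-m_1m_2$ and $m_1m_2$ on them. Both spaces are irreducible under orthogonal conjugation, so the mean of $\Pi_Q$ is scalar on each. Thus

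$$d_2(G)^2\le\Bigl(1-\frac{m_1m_2}{N_a}\Bigr)e_a+\frac{m_1m_2}{N_s}e_s .\tag{6}$$

The number $\theta=N_aN_s/\bigl((N_a+N_s)m_1m_2\bigr)$ is at most one, because

$$\frac{N_aN_s}{N_a+N_s}=\frac{m(m-1)(m+2)}{4(m+1)}\le\frac{m^2-1}4\le m_1m_2.$$

Adding $\theta$ times (6) to $1-\theta$ times the bound from $Q=I$ gives $d_2(G)^2\le(e_a+e_s)N_a/(N_a+N_s)$. Finally, $e_a+e_s\le\|G\|_2^2$. ∎

## V. Ordering constraints

Theorem 1 suggests that approximating a system involves putting its subsystems in order. We now show that an order can be recovered even from a very poor approximation.

Consider finitely many variables $p$ with real values $T_p$. A *constraint* $g=\langle p_1,p_2;p_3,p_4\rangle$ on four distinct variables requires

$$\min(T_{p_1},T_{p_2})<\min(T_{p_3},T_{p_4}),\qquad \max(T_{p_1},T_{p_2})<\max(T_{p_3},T_{p_4}).\tag{7}$$

Equivalently, $\{1,2\}$ can be matched with $\{3,4\}$ so that $T_{p_j}<T_{p_{j'}}$ for both matched pairs $(j,j')$.

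Fix a list of constraints and an integer $\ell\ge1$, and set

$$\kappa=37^3,\qquad \mu=2\kappa+1,\qquad h=8\mu+12\ell+3 .$$

Give each variable a *chain* of $2\ell$ ordered *layers*, each consisting of $2h$ coordinates. Give each constraint four *cells* of $\mu$ coordinates. Let $m$ be the total number of coordinates.

**Definition 1.** For $g=\langle p_1,p_2;p_3,p_4\rangle$, the set $\mathcal J_g\subset\mathbb R^{m\times m}$ consists of the matrices $X_g\oplus I$, where $X_g$ acts on the four cells and four chains of $g$ and has the following blocks.

1. The diagonal blocks on the cells are $Z,Z,Z^\top,Z^\top$ for some $Z\in\mathbb R^{\mu\times\mu}$.
2. The diagonal block on each chain is block upper triangular with respect to the layers, with symmetric diagonal blocks.
3. The blocks mapping cell $j$ into chain $p_j$ for $j=1,2$, and chain $p_j$ into cell $j$ for $j=3,4$, are arbitrary.
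4. All other blocks are zero.

Fix an arbitrary $Q$ of size $m$. It need not respect the partition of the coordinates. For $t\ge0$, the Cayley transform

$$W_t=(tQ+iI)(tQ-iI)^{-1}$$

satisfies $W_t^\top=W_t$ and $W_0=-I$. It provides lower bounds on the distance to $\mathcal V(Q)$.

**Lemma 3.** *Let $u\in\mathbb C^m$, $a=W_tu+u$ and $b=W_tu-u$. Every real $X$ satisfies*

$$\operatorname{Re}(b^*Xa)\le\operatorname{dist}(X,\mathcal V(Q))\,\frac{\|a\|^2+\|b\|^2}2 .$$

*Proof.* With $\zeta=2(tQ-iI)^{-1}u$, we have $a=tQ\zeta$ and $b=i\zeta$. For $Y\in\mathcal V(Q)$, the matrix $YQ$ is real symmetric, so $b^*Ya=-it\zeta^*YQ\zeta$ is imaginary. Hence $\operatorname{Re}(b^*Xa)\le\|X-Y\|\|a\|\|b\|$. ∎

We build a suitable $u$ in two steps, beginning with the cells of a constraint $g$. For $u$ supported on these cells, let $U,F\in\mathbb C^{\mu\times4}$ have the four cell components of $u$ and $W_tu$, respectively, as columns. Define

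$$\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_4)=\operatorname{diag}(1,1,-1,-1),$$

$$A=F+U\Sigma,\qquad B=F-U\Sigma,\qquad P=A^*A-B^*B .\tag{8}$$

**Lemma 4.** *Let $t_0\ge0$, and let $J\subset\{1,2,3,4\}$ have three elements. There are $t\ge0$ and $u\ne0$, supported on the cells, such that $A^\top A=B^\top B$ and one of the following holds:*

- *$P=0$;*
- *$t=t_0$, $P\succeq0$, and $P_{jj}=0$ for $j\notin J$.*

*Proof.* For a Hermitian $4\times4$ matrix $\Lambda$, consider the form

$$f_{t,\Lambda}(u)=\operatorname{tr}(P\Lambda)=4\operatorname{Re}\operatorname{tr}(F^*U\Sigma\Lambda).$$

Call $\Lambda$ *admissible at $t$* if this form is positive definite on a complex subspace of $\mathbb C^{\mu\times4}$ of codimension at most $\kappa$.

Two matrices admissible at the same $t$ have the same inertia. Indeed, any convex combination $\Lambda$ of them gives a form that is positive definite on a subspace of codimension at most $2\kappa$. If $\Lambda$ were singular, the form would vanish on $\{U:U\Sigma\Lambda=0\}$, whose dimension is at least $\mu>2\kappa$. So the whole segment is non-singular.

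Suppose the lemma fails. The quadratic map

$$\Phi_t(u)=(P,\;A^\top A-B^\top B)$$

takes values in a real space of dimension $16+20=36$. Lemma 1 applies to it with $\mathcal C=\{0\}$ when $t\ne t_0$, and with

$$\mathcal C=\{(P,0):P\succeq0,\ P_{jj}=0\text{ for }j\notin J\}$$

when $t=t_0$. Write the resulting functional as $\lambda(P,S)=\operatorname{tr}(P\Lambda_t)+\lambda'(S)$, and let $\mathcal U'$ be the resulting subspace, of real codimension at most $\kappa$.

Replacing $u$ by $iu$ preserves the first component of $\Phi_t$ and negates the second. Averaging over $u$ and $iu$ shows that $f_{t,\Lambda_t}$ is positive definite on $\mathcal U'\cap i\mathcal U'$, which has complex codimension at most $\kappa$. Thus $\Lambda_t$ is admissible at $t$.

A matrix admissible at $t$ remains admissible nearby, so the inertia of $\Lambda_t$ is locally constant on $[0,\infty)$. At $t=0$ we have $F=-U$, so $-\Sigma$ is admissible. Therefore $\Lambda_{t_0}$ has two positive eigenvalues.

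However, $\lambda\le0$ on $\mathcal C$ makes the $J\times J$ principal submatrix of $\Lambda_{t_0}$ negative semidefinite. This allows at most one positive eigenvalue, a contradiction. ∎

The second step uses the chains to absorb the imbalance $P$.

**Theorem 3.** *For every $Q$ there are real values $T_p$ with the following property. For each constraint $g$ that they violate, some contraction $X\in\mathcal J_g$ satisfies*

$$\operatorname{dist}(X,\mathcal V(Q))\ge1-\frac1{2\ell}.$$

*Proof.* **The values.** The matrix $\operatorname{Re}W_t=I-2(I+t^2Q^2)^{-1}$ increases continuously from $-I$ towards $I$. For each layer, choose a time at which the $h$th smallest eigenvalue of the corresponding principal submatrix is zero. Let $T_p$ be the $\ell$th smallest of the $2\ell$ times in chain $p$.

If $t\le T_p$, at least $\ell$ layers of that chain contain a real $h$-dimensional subspace on which $\operatorname{Re}W_t\preceq0$. If $t\ge T_p$, the same holds with $\operatorname{Re}W_t\succeq0$.

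Let $g$ be violated. Put $t_0=\min(T_{p_1},T_{p_2})$ if the first inequality in (7) fails, and $t_0=\max(T_{p_3},T_{p_4})$ otherwise. In both cases,

$$\sigma_j(T_{p_j}-t_0)\ge0\quad\text{for all } j \text{ in a three-element set }J.\tag{9}$$

Take $t$ and $u$ from Lemma 4, and write $W=W_t$.

**The cells.** The Gram matrix of $[A\ \bar A]$ exceeds that of $[B\ \bar B]$ by $P\oplus\bar P\succeq0$. Hence some complex contraction maps $[A\ \bar A]$ to $[B\ \bar B]$. Its real part $Z$ is a contraction with $ZA=B$.

Put $D=(I-Z^\top Z)^{1/2}$ and $e_j=DA_j$, where $A_j$ is the $j$th column of $A$. Then

$$\|e_j\|^2=P_{jj},\qquad e_j^\top e_j=0.$$

Call $j$ *active* if $e_j\ne0$. If $j$ is active, then $t=t_0$ and $j\in J$.

**The planes.** For each active $j$, (9) provides $\ell$ layers of chain $p_j$, each containing a real $h$-dimensional subspace on which $\sigma_j\operatorname{Re}W\preceq0$. Number them $k=1,\dots,\ell$, from last to first if $j\le2$ and from first to last if $j\ge3$.

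We choose a real plane in each of these subspaces in turn. First restrict to the real vectors $v$ such that $v^\top Wv'=0$ for all $v'$ in the four cells and in the earlier planes. This imposes at most $2(4\mu+6\ell)$ real conditions and leaves dimension at least three. Two homogeneous quadratics in three complex variables have a common non-zero root. The complexification of the remaining space therefore contains a unit vector $\xi_{jk}$ with

$$\xi_{jk}^\top\xi_{jk}=\xi_{jk}^\top W\xi_{jk}=0 .$$

Plane $(j,k)$ is the span of the real and imaginary parts of $\xi_{jk}$.

The complexified plane has the orthonormal basis $\xi_{jk},\bar\xi_{jk}$. So the projection of $W\xi_{jk}$ onto it is $\chi_{jk}\xi_{jk}$, where

$$\chi_{jk}=\xi_{jk}^*W\xi_{jk},\qquad \sigma_j\operatorname{Re}\chi_{jk}\le0.$$

Since $W^\top=W$, the blocks of $W$ between distinct planes, and between a plane and the cells, vanish in both directions.

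**The vector.** For active $j$, put $x_{j0}=e_j$ and

$$x_{jk}=\gamma_{jk}(\chi_{jk}+\sigma_j)\xi_{jk},\qquad y_{jk}=\gamma_{jk}(\chi_{jk}-\sigma_j)\xi_{jk}.$$

Because $|\chi_{jk}-\sigma_j|\ge\max\{1,|\chi_{jk}+\sigma_j|\}$, we can choose $\gamma_{jk}\ge0$ recursively so that

$$\|x_{jk}\|\le\|y_{jk}\|=\|x_{j,k-1}\|,\qquad k=1,\dots,\ell.\tag{10}$$

Let $u'=u+\sum\gamma_{jk}\xi_{jk}$, $a=Wu'+u'$ and $b=Wu'-u'$.

Let $\mathcal L_j$ be the sum of cell $j$ and its planes, or just the cell if $j$ is inactive. Define

$$\alpha_j=(A_j,x_{j1},\dots,x_{j\ell}),\qquad \beta_j=(B_j,y_{j1},\dots,y_{j\ell}),$$

keeping only the first entries for inactive $j$. The components of $(a,b)$ in $\mathcal L_j$ are $(\alpha_j,\beta_j)$ for $j\le2$ and $(\beta_j,\alpha_j)$ for $j\ge3$. On the orthogonal complement $\mathcal N$ of the four spaces $\mathcal L_j$, the components of $a$ and $b$ coincide.

**The matrix.** If $x$ and $y$ are isotropic and have the same non-zero norm, then $2\operatorname{Re}(yx^*)/\|x\|^2$ is a real contraction taking $x$ to $y$. By (10), there are thus real contractions $R_{jk}$, with range in plane $(j,k)$, such that $R_{jk}x_{j,k-1}=y_{jk}$. We take $R_{jk}=0$ when both vectors vanish. On $\mathcal L_j$ define

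$$M_j(z_0,z_1,\dots,z_\ell)=(Zz_0,\;R_{j1}Dz_0,\;R_{j2}z_1,\dots,R_{j\ell}z_{\ell-1}),$$

with $M_j=Z$ for inactive $j$. Then $M_j\alpha_j=\beta_j$, and $M_j$ is a contraction because $Z^\top Z+D^2=I$. Set

$$X=M_1\oplus M_2\oplus M_3^\top\oplus M_4^\top\oplus I_{\mathcal N}.$$

On each layer, the diagonal block of $X$ is an orthogonal projection and hence symmetric. By the numbering of the planes, the other blocks within a chain map later layers to earlier ones. Thus $X$ is a contraction in $\mathcal J_g$.

**The estimate.** The space $\mathcal L_j$ contributes $\|\beta_j\|^2$ to $b^*Xa$. For active $j$, (10) gives

$$\|\alpha_j\|^2-\|\beta_j\|^2=\|x_{j\ell}\|^2\le\frac{\|\alpha_j\|^2+\|\beta_j\|^2}{2\ell},$$

since $x_{j\ell}$ is the shortest of the $2\ell$ vectors $x_{jk},y_{jk}$ with $k\ge1$. Therefore

$$\|\beta_j\|^2\ge\Bigl(1-\frac1{2\ell}\Bigr)\frac{\|\alpha_j\|^2+\|\beta_j\|^2}2 .$$

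For inactive $j$ and for $\mathcal N$, the corresponding relation holds with factor one. Summing gives

$$\operatorname{Re}(b^*Xa)\ge\Bigl(1-\frac1{2\ell}\Bigr)\frac{\|a\|^2+\|b\|^2}2 .$$

Since $a-b=2u'\ne0$, Lemma 3 completes the proof. ∎

## VI. Inapproximability

We reduce from the following problem. The step from colors to orderings is adapted from Opatrny's proof that betweenness is NP-complete [8].

**Proposition 2 (Lovász [9]).** *Given a family of three-element sets of vertices, it is NP-complete to decide whether the vertices can be two-colored so that no set is monochromatic.*

**Theorem 4.** *Fix $\epsilon\in(0,1)$. Given a minimal realization, with rational entries, of a non-zero stable strictly proper square system $G$, it is NP-hard to distinguish the following cases.*

1. *For every $\delta\in(0,1/2]$, there is a stable symmetrizable $H$ with $\|G-H\|_\infty\le2\delta\|G\|_\infty$. Its order is at most that of $G$, and it has a symmetrizing gain with $\operatorname{cond}(K)\le\delta^{-31/\epsilon}$. In particular, $d_\infty(G)=0$.*
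2. *$d_\infty(G)\ge(1-\epsilon)\|G\|_\infty$.*

*Proof.* Take a non-empty family of triples. Introduce a variable for each vertex and three variables $p_-,p_0,p_+$. For each triple $\{v_1,v_2,v_3\}$, introduce two new variables $w,w'$ and the constraints

$$\langle v_1,v_2;w,p_+\rangle,\quad\langle w,v_3;p_0,p_+\rangle,\quad\langle p_-,w';v_1,v_2\rangle,\quad\langle p_-,p_0;w',v_3\rangle .\tag{11}$$

Use the construction of Section V with $\ell=\lceil2/\epsilon\rceil$, and put $\eta=1/(2\ell)\le\epsilon/4$.

The matrices $X_g$ in Definition 1 form a linear space that is defined over the rationals, contains $I$, and depends only on $\ell$. Invertible rational contractions are dense in its unit ball. Fix a finite $\eta$-net of that ball consisting of such matrices. This net does not depend on the input.

List the matrices $X_g\oplus I$, over all constraints and all members of the net, as $X_1,\dots,X_N$, and let $G$ be the system (5). Both $m$ and $N$ are linear in the input size. The system has $2N$ distinct simple poles with invertible residues, so its order is $2Nm$. Realizing each term with $2m$ states therefore gives a minimal rational realization in polynomial time.

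**No valid coloring.** Values satisfying (11) obey

$$\min_jT_{v_j}<T_{p_0}<\max_jT_{v_j}$$

for every triple. Coloring each vertex $v$ according to whether $T_v<T_{p_0}$ would then be valid. So if no valid coloring exists, every choice of values violates a constraint. Theorem 3 and the choice of the net give

$$\max_k\operatorname{dist}(X_k,\mathcal V(Q))\ge1-2\eta\qquad\text{for every }Q.\tag{12}$$

By Lemma 2,

$$d_\infty(G)\ge1-3\eta\ge(1-4\eta)(1+\eta)\ge(1-\epsilon)\|G\|_\infty .$$

**A valid coloring.** Give the vertices the values $\pm2$ according to their colors, and set

$$T_{p_0}=0,\quad T_{p_\pm}=\pm4,\quad T_w=\min(T_{v_1},T_{v_2})+1,\quad T_{w'}=\max(T_{v_1},T_{v_2})-1 .$$

These values lie in $\{-4,\dots,4\}$ and satisfy (11).

Assign layer $k$ of chain $p$ the position $(T_p,k)$. In each constraint, match $\{1,2\}$ with $\{3,4\}$ so that $T_{p_j}<T_{p_{j'}}$ for each pair $(j,j')$. Assign both cells of that pair the position $(T_{p_j},2\ell+1)$. Sorting the coordinates lexicographically by position makes every $X_k$ block upper triangular, with $L\le9(2\ell+1)$ blocks.

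A diagonal block formed from layers is symmetric, so $I$ is a symmetrizer. A diagonal block formed from cells is a direct sum of matrices $Z\oplus Z^\top$, so a direct sum of copies of $\begin{bmatrix}0&I\\I&0\end{bmatrix}$ is a symmetrizer. These symmetrizers are orthogonal and common to all $X_k$.

Hence (4) applies to $G$, with $(L-1)/2\le9\ell+4\le31/\epsilon$. The approximant (3) has the form $\sum\phi_kY_k$ with constant $Y_k$, so its order is at most $2Nm$. This is case 1. ∎

**Corollary 1.** *For stable strictly proper systems with rational data, deciding whether $d_\infty(G)=0$, or whether $d_2(G)=0$, is NP-hard. Unless P = NP, no polynomial-time algorithm does either of the following.*

1. *Approximate $d_\infty(G)$ or $d_2(G)$ within any multiplicative factor.*
2. *For a fixed $\epsilon\in(0,1)$ and every $G$ with $d_\infty(G)=0$, return a realization of a stable $H$ and a symmetrizer $Q$ of $H$, both with rational entries, such that $\|G-H\|_\infty\le(1-\epsilon)\|G\|_\infty$.*

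*Proof.* The first assertion and item 1 follow from Theorems 1 and 4.

For item 2, run the algorithm, within its time bound, on the system constructed above. Test whether $Q$ is symmetric and non-singular, and whether each $Y_k=\operatorname{Re}H(ik)$ satisfies

$$Y_k\in\mathcal V(Q),\qquad\|X_k-Y_k\|<1-2\eta.$$

These tests take polynomial time in rational arithmetic. If a valid coloring exists, they succeed, because $\|X_k-Y_k\|\le(1-4\eta)(1+\eta)+\eta<1-2\eta$. Otherwise no output can pass them, by (12). ∎

**Remark 2.** Taking $\delta=\epsilon/2$ shows that it is hard to distinguish relative error at most $\epsilon$ from relative error at least $1-\epsilon$, even when gains are restricted to condition number at most $(2/\epsilon)^{31/\epsilon}$. This bound depends on neither the order nor the number of inputs.

**Remark 3.** The reduction needs $m$ to grow. Its constants, particularly the size of the net, are very large and have not been optimized.

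## VII. Examples

### A. A system at distance zero

The system

$$G(s)=\begin{bmatrix}\frac1{s+1}&\frac1{(s+1)(s+3)}\\[2pt]0&\frac1{s+2}\end{bmatrix}$$

has the form of the tank process in [1] with one cross-flow closed. A symmetrizer would satisfy $(G_{11}-G_{22})Q_{12}+G_{12}Q_{22}=0$. This forces $Q_{12}=Q_{22}=0$, so $G$ is not symmetrizable.

Replacing the zero entry by $\delta G_{12}$ gives a system with symmetrizer $\operatorname{diag}(1,\delta)$. Thus $d_\infty(G)=0$, and no nearest symmetrizable system exists.

### B. A system at maximal $H_2$ distance

Take the orthonormal Laguerre functions $\psi_k(s)=\sqrt2\,(s-1)^{k-1}/(s+1)^k$ and

$$G=\begin{bmatrix}\psi_1&\psi_2+\psi_3\\\psi_2-\psi_3&-\psi_1\end{bmatrix}.$$

Then $\|G\|_2^2=6$, and the least squared error is $2$ for every choice of $Q$. This attains the bound $1/\sqrt3$ in Theorem 2.

Nevertheless, $G\oplus G^\top$ is symmetrizable. The cells in Section V exploit this effect, together with the freedom to choose which transposed copy a subsystem is paired with.

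## VIII. Conclusion

Although exact symmetrizability can be decided efficiently, recognizing limits of symmetrizable systems is NP-hard. Unless P = NP, no polynomial-time method for square systems of arbitrary size can guarantee a fixed fractional improvement on the zero approximant in $H_\infty$, even when arbitrarily accurate approximants exist. We also found the exact worst-case relative distances in $H_2$ and $H_\infty$.

The reduction uses indefinite symmetrizers, so it does not settle approximation by systems that can be made completely symmetric. The largest hardness gap for the relative $H_2$ distance also remains open.
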